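\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem*{AH}{Alexander--Hirschowitz theorem for cubics}
\theoremstyle{remark}
\newtheorem{ax}{A}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}[1]{\mathbf{1}^{#1}}

\begin{document}

\title[Directions needed to characterize $\chi^2$]{The number of directions needed to characterize the $\chi^{2}$ dissimilarity measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 39B22; Secondary 14N07, 62G10}
\keywords{Chi squared, parallelogram law, restricted domain, polynomial interpolation}

\begin{abstract}
Bouyssou, Marchant and Pirlot characterized the $\chi^2$ dissimilarity measure on $n$ categories by three axioms, one of which is a parallelogram law. We keep the other two and impose this law along finitely many directions only. For a given reference distribution, the least number of directions that preserves the characterization is $n-1$ if $3\le n\le5$ and $\max\{n,\lceil n(n-2)/6\rceil\}$ if $n\ge 6$. To show that the lower bound is attained, we prove an interpolation theorem for cubic forms.
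\end{abstract}

\maketitle

\section{Introduction}

Consider observations sorted into $n\ge3$ categories, indexed by $N=\{1,\dots,n\}$. A sample is a nonzero vector $x$ of $n$ non-negative integers, and its size is $s(x)=\sum_i x_i$. A reference distribution is a vector $\pi$ of $n$ positive rationals with sum $1$. We write $X$ for the set of samples and $\Pi$ for the set of reference distributions. A function $f:X\times\Pi\to\RR_+$ is a dissimilarity measure if it vanishes exactly when $x/s(x)=\pi$. For $\omega\in\{0,1\}$, put
\[
\chi^2_\omega(x,\pi)=s(x)^{\omega}\sum_{i\in N}\frac{(x_i/s(x)-\pi_i)^2}{\pi_i},
\]
so that $\chi^2_1$ is Pearson's statistic.

A characterization of $\chi_0^2$ with a variable number of categories appears in \cite{KMR}. For fixed $n$, Bouyssou, Marchant and Pirlot \cite{BMP} characterize the positive multiples of $\chi^2_\omega$ by Homogeneity, Inverse Effects and Deviations Balancedness. The last condition, adapted from \cite{DD}, is the parallelogram law for deviations from the expected counts. It is assumed for deviations in every direction.

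We determine how far this assumption can be weakened by restricting one of its two deviations to a finite set of directions. For given $\pi$ and $n\ge8$, we show that $\lceil n(n-2)/6\rceil$ well-chosen directions are enough. With fewer directions, however they are chosen, the axioms admit a strictly convex polynomial measure that ranks samples differently from $\chi^2_\omega$. We also find the exact number for $3\le n\le7$, and the exact number when each direction must be a transfer between two categories.

The closest earlier work on the algebraic side is the theorem of Alexander and Hirschowitz \cite{AH,BO1} on forms that are singular at generic points. Through our reduction, it gives the upper bound $\lceil n(n+1)/6\rceil$ for $n\ge7$. To reach the exact value, we must also account for the $\binom n2$ points at which Inverse Effects applies. These points are in special position, so the extension of that theorem in \cite{BO2} does not cover them. The same configuration occurs in \cite{GM,G}, where it is shown to impose independent conditions on quadrics and cubics. What we need, and prove, is a statement about this configuration together with generic singular points.

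The axioms and theorems are stated in Section 2. Section 3 deals with independence, and Section 4 comments on the results. The proofs are in Section 5.

\section{Axioms and results}

Throughout, $n\ge3$ and $\omega\in\{0,1\}$. Let $H=\{u\in\RR^N:\sum_iu_i=0\}$ and let $\one{i}$ be the $i$th unit vector. A \emph{direction} is a nonzero rational vector of $H$. A \emph{transfer} is a direction $\one{j}-\one{l}$ with $j\ne l$. The first two axioms are those of \cite{BMP}.

\begin{ax}
\emph{Homogeneity of degree $\omega$.} We have $f(\lambda x,\pi)=\lambda^\omega f(x,\pi)$ whenever $x\in X$ and $\lambda$ is a positive integer.
\end{ax}

\begin{ax}
\emph{Inverse Effects.} Whenever $k\pi,k\pi'\in X$, $j\ne l$ and $j'\ne l'$,
\[
\frac{f(k\pi+\one{j}-\one{l},\pi)}{f(k\pi'+\one{j'}-\one{l'},\pi')}
=\frac{1/\pi_j+1/\pi_l}{1/\pi'_{j'}+1/\pi'_{l'}}.
\]
The case $\pi'=\pi$ is called Restricted Inverse Effects.
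\end{ax}

The third axiom depends on a set $V$ of directions.

\begin{ax}
\emph{Deviations Balancedness along $V$.} Let $x,y\in X$ have the same size $k$, and let $y-k\pi$ be a rational multiple of an element of $V$. Then
\[
f(x+y-k\pi,\pi)+f(x-y+k\pi,\pi)=2f(x,\pi)+2f(y,\pi),
\]
provided that $x+y-k\pi$ and $x-y+k\pi$ belong to $X$.
\end{ax}

When $V$ contains all directions, this is the Deviations Balancedness of \cite{BMP}. The measures $\gamma\chi^2_\omega$ with $\gamma>0$ satisfy all three axioms.

We call a finite set $V$ \emph{sufficient for $\pi$} if Homogeneity of degree $\omega$, Restricted Inverse Effects and Deviations Balancedness along $V$ force every dissimilarity measure to satisfy $f(\cdot,\pi)=\gamma\chi^2_\omega(\cdot,\pi)$ for some $\gamma>0$. Division by $s(x)$ shows that this notion does not depend on $\omega$.

\begin{thm}\label{main}
For every $\pi\in\Pi$, the least cardinality of a set that is sufficient for $\pi$ is
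\[
\nu(n)=\begin{cases}
n-1&\text{if }3\le n\le5,\\
\max\{n,\lceil n(n-2)/6\rceil\}&\text{if }n\ge6.
\end{cases}
\]
\end{thm}

For $n\ge8$, we have $\nu(n)=\lceil n(n-2)/6\rceil$. The next result shows that this number cannot be lowered by assuming smoothness or convexity, nor by asking only for the ranking induced by $\chi^2_\omega$.

\begin{thm}\label{lower}
If $|V|<n(n-2)/6$, there is a cubic form $C$ on $H$ such that
\[
f(x,\pi)=\chi^2_\omega(x,\pi)+s(x)^\omega\, C\big(x/s(x)-\pi\big)
\]
is a dissimilarity measure satisfying Homogeneity of degree $\omega$, Inverse Effects and Deviations Balancedness along $V$. Moreover, for every $\pi$, the quotient $f(x,\pi)/s(x)^\omega$ is strictly convex in $x/s(x)$, and there are two samples of equal size that $f$ and $\chi^2_\omega$ rank in opposite orders.
\end{thm}

For example, take five ordered categories and let $V$ consist of the four transfers between neighbouring categories. With $u=x/s(x)-\pi$, the measure $\chi^2_0+u_1u_3u_5$ satisfies all three axioms. Indeed, the added term vanishes at the multiples of every transfer and is affine along each direction of $V$.

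Transfers are the easiest directions to interpret, and we can say exactly which sets of them are sufficient. Given a graph $G$ on $N$, let $V_G$ contain one transfer $\one{j}-\one{l}$ for each edge $\{j,l\}$.

\begin{thm}\label{graph}
For every $\pi\in\Pi$, the set $V_G$ is sufficient for $\pi$ iff $G$ is connected and every set of three vertices contains an edge. The least number of edges of such a graph is $\lfloor (n-1)^2/4\rfloor+1$.
\end{thm}

Finally, the threshold $\nu(n)$ is unchanged when the reference distribution varies.

\begin{thm}\label{variable}
For each $\pi\in\Pi$, let $V_\pi$ be a finite set of directions. Consider the dissimilarity measures that satisfy Homogeneity of degree $\omega$, Inverse Effects and, at each $\pi$, Deviations Balancedness along $V_\pi$.
\begin{enumerate}
\item For suitable sets $V_\pi$ of cardinality $\nu(n)$, these measures are exactly the $\gamma\chi^2_\omega$ with $\gamma>0$. If $n\ge14$, one set can serve for all $\pi$.
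\item If $|V_\pi|<\nu(n)$ for some $\pi$, there is such a measure that is not a multiple of $\chi^2_\omega$.
\end{enumerate}
\end{thm}

\section{Independence of the axioms}

Let $V$ be sufficient for $\pi$, with $|V|=\nu(n)$. By Theorem~\ref{main}, no direction can be removed from $V$. The measure $\chi^2_{1-\omega}$ shows that Homogeneity of degree $\omega$ is needed. With $u=x/s(x)-\pi$, the dissimilarity measure
\[
\chi^2_\omega(x,\pi)+s(x)^\omega u_1u_2
\]
satisfies Homogeneity of degree $\omega$ and Deviations Balancedness along all directions. It also satisfies every instance of Inverse Effects that does not involve a transfer between categories 1 and 2. So no pair of categories can be exempted from Inverse Effects.

\section{Discussion}

The table compares the minima in Theorems~\ref{main} and~\ref{graph}. Using only transfers costs a factor that tends to $3/2$.
\[
\begin{array}{l|cccccccccc}
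n&3&4&5&6&7&8&9&10&12&20\\ \hline
\text{arbitrary directions}&2&3&4&6&7&8&11&14&20&60\\
\text{transfers only}&2&3&5&7&10&13&17&21&31&91
\end{array}
\]

The bound $n(n-2)/6$ has a simple origin. Inverse Effects cannot detect a space of cubic forms of dimension $\binom n3$, and each direction removes at most $n-1$ of these dimensions. For $n=6$ and $n=7$, this count would allow $n-1$ directions. One more is needed because samples may have empty categories: a set of $n-1$ directions that controls all such samples always misses a cubic form.

The optimal sets in Theorem~\ref{graph} are explicit. Those in Theorem~\ref{main}, for $n\ge6$, come from a genericity argument, and we have no formula for them. Lemma~\ref{crit} below tests any proposed set by a check of signs and finitely many rank computations.

\section{Proofs}

We put $d=n-1=\dim H$ and $Q(u)=\sum_iu_i^2/\pi_i$. A form is a homogeneous polynomial. Quadratic and cubic forms are identified with the associated symmetric multilinear forms.

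For a list $V$ of vectors in a real vector space $E$, let $M_r(V)$ be the space of forms $P$ of degree $r$ on $E$ such that $\partial_v^2P=0$ identically for all $v\in V$. Here $\partial_v$ is the derivative along $v$. If $r\ge2$, such a form vanishes at the multiples of each $v\in V$. A quadratic form lies in $M_2(V)$ iff it vanishes on $V$. A cubic form $C$ lies in $M_3(V)$ iff it is \emph{singular} at each $v\in V$, that is, $C(v,v,\cdot)=0$. A cubic form that is singular at two vectors vanishes on their span.

A property of parameters in a real affine space is \emph{generic} if it holds outside the zero set of a nonzero polynomial. We use four elementary facts.

\begin{enumerate}
\item[(F1)] If $M_r(V)=0$, then $M_{r+1}(V)=0$, by differentiation. If $V$ is a basis, $M_r(V)$ is spanned by the products of $r$ distinct coordinates. Hence $M_r(V)=0$ for $r>\dim E$ whenever $V$ spans $E$.
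\item[(F2)] If $E=E_1\oplus E_2$, $V_1\subset E_1$ and $V_2\subset E_2$, then
$M_r(V_1\cup V_2)=\bigoplus_{i+j=r}M_i(V_1)\otimes M_j(V_2)$,
where the factors are computed in $E_1$ and $E_2$.
\item[(F3)] Given a vector space of dimension at most $m$ of functions on a non-empty set, there are $m$ points such that only the zero function vanishes at all of them.
\item[(F4)] Let a homogeneous linear system depend polynomially on parameters. If it has only the zero solution for one value of the parameters, the same is true generically. Finitely many generic properties hold simultaneously at some rational point of any non-empty open set.
\end{enumerate}

We also use the following theorem of \cite{AH}; see \cite[Theorem 1.1 and Section 3]{BO1}. It is usually stated over $\mathbb C$. It gives the generic rank of a matrix of rational polynomials, so it holds over $\RR$ too.

\begin{AH}
For a generic list $V$ of $m$ vectors in a space of dimension $e$,
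\[
\dim M_3(V)=\max\Big\{0,\binom{e+2}{3}-em\Big\},
\]
except that $\dim M_3(V)=1$ when $(e,m)=(5,7)$.
\end{AH}

Five lemmas precede the proofs of the theorems.

\begin{lemma}\label{forms}
The only quadratic form on $H$ that vanishes at all transfers is zero. The monomials $u_iu_ju_l$ with $i<j<l$ are a basis of the space of cubic forms on $H$ that vanish at all transfers.
\end{lemma}

\begin{proof}
In the coordinates $u_1,\dots,u_{n-1}$, the transfers are, up to sign, the unit vectors and their differences. This gives the first claim. A cubic form vanishes at these points iff it has no term $u_i^3$ and the coefficients of $u_i^2u_j$ and $u_iu_j^2$ agree. So the forms $u_iu_ju_l$ and $u_iu_j(u_i+u_j)$, with distinct indices less than $n$, are a basis. Finally, $u_iu_j(u_i+u_j)$ equals $-u_iu_ju_n$ modulo forms of the first kind.
\end{proof}

\begin{lemma}\label{crit}
A finite set $V$ of directions is sufficient for $\pi$ iff it satisfies $(\mathrm a)$ and, for every $r\ge3$, $(\mathrm b_r)$.
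\begin{enumerate}
\item[$(\mathrm a)$] For each non-empty proper subset $Z$ of $N$, some $v\in V\cup-V$ has a non-negative and nonzero restriction to $Z$.
\item[$(\mathrm b_r)$] If $P\in M_r(V)$, $c\in\RR$ and $P=cQ$ at all transfers, then $P=0$.
\end{enumerate}
Moreover, $(\mathrm a)$ implies that $V$ spans $H$.
\end{lemma}

In $(\mathrm b_r)$, we necessarily have $c=0$ if $r$ is odd or if $V$ contains a transfer. In particular, $(\mathrm b_3)$ does not depend on $\pi$.

\begin{proof}
If $V$ does not span $H$, it is orthogonal to a non-constant vector $\lambda\in\RR^N$. After adding a constant, we may assume $\min_i\lambda_i=0$. Then (a) fails for the support of $\lambda$. This proves the last claim.

Let $D=\{u\in H\cap\QQ^N:\pi+u\ge0\}$. Proportional samples $x,y$ satisfy $s(y)x=s(x)y$. Hence Homogeneity is equivalent to
\[
f(x,\pi)=s(x)^\omega F\big(x/s(x)-\pi\big)
\]
for some function $F$ on $D$. By taking common denominators, Deviations Balancedness along $V$ becomes
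\begin{equation}\label{par}
F(u+h)+F(u-h)=2F(u)+2F(h)
\end{equation}
whenever $h\in\QQ v$ for some $v\in V$ and $u,h,u\pm h\in D$. Restricted Inverse Effects says that, for each $k$ with $k\pi\in X$, the ratio $F(\rho/k)/Q(\rho)$ is the same for all transfers $\rho$.

\smallskip
\emph{The conditions imply sufficiency.} As in \cite{BMP}, we begin with line segments. Fix $u\in D$ and $v\in V$, and let $I=\{t\in\QQ:u+tv\in D\}$. For every large integer $k$, we have $v/k\in D$. By \eqref{par}, the function $t\mapsto F(u+tv)$ then has constant second differences on the progression $I\cap k^{-1}\mathbb Z$. So it agrees there with a polynomial of degree at most 2. Any four points of $I$ lie in such a progression. Hence it is a polynomial of degree at most 2 on all of $I$.

Use a basis contained in $V$ as a coordinate system. Consider an open box contained in $\{u\in H:\pi+u>0\}$. Lagrange interpolation, one variable at a time, shows that $F$ is a polynomial on the rational points of the box. Overlapping boxes give the same polynomial. By connectedness, one polynomial $P$ equals $F$ at every $u\in D$ with $\pi+u>0$.

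We extend this equality to all $u\in D$ by induction on the size of $Z=\{i:\pi_i+u_i=0\}$. If $Z\neq\emptyset$, take $v$ as in (a). For small rational $t>0$, the point $u+tv$ lies in $D$ and has a smaller set $Z$, so $F(u+tv)=P(u+tv)$. Both sides are polynomials in $t$ on a segment that includes $0$. Hence $F(u)=P(u)$.

Now $P$ satisfies \eqref{par} with $h=tv$ identically in $u$ and $t$. The coefficient of $t^2$ shows that $\partial_v^2P$ is constant. So the homogeneous parts of $P$ satisfy $P_r\in M_r(V)$ for $r\ge3$. Restricted Inverse Effects holds for infinitely many $k$, so $P_r=c_rQ$ at all transfers, for some constants $c_r$. By $(\mathrm b_r)$, we get $P_r=0$ for $r\ge3$. Also $P_0=F(0)=0$, and $P_1=0$ because oddness gives $c_1=0$. Lemma~\ref{forms} yields $F=c_2Q$, and $c_2>0$ since $f$ is a dissimilarity measure.

\smallskip
\emph{Sufficiency implies the conditions.} Suppose that $(\mathrm b_r)$ fails because of $P$, and put
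\begin{equation}\label{ex1}
F=Q+\varepsilon P.
\end{equation}
The Hessian of $Q$ is at least twice the identity, and $\|u\|\le2$ on $D$. So, for a small $\varepsilon>0$ depending only on $P$, the function $F$ is strictly convex on the convex hull of $D$, with minimum $F(0)=0$. It satisfies \eqref{par} because $P$ is affine along $h$ and $P(h)=0$. Also, $F(\rho/k)=(k^{-2}+\varepsilon ck^{-r})Q(\rho)$ for every transfer $\rho$. Thus $V$ is not sufficient.

Suppose that (a) fails for $Z$. If $|Z|=1$, then every $v\in V$ vanishes on $Z$, and (a) also fails for $N\setminus Z$. So we may assume $|Z|\ge2$. Let $\Phi=\{u\in D:\pi_i+u_i=0\text{ for all }i\in Z\}$ and put
\begin{equation}\label{ex2}
F=Q+1\ \text{ on }\Phi,\qquad F=Q\ \text{ on }D\setminus\Phi.
\end{equation}
A sample $k\pi+\rho$ has at most one empty category, so $F(\rho/k)=Q(\rho/k)$. Now take $u,h$ as in \eqref{par}. The restriction of $h$ to $Z$ is zero or takes both signs, so $h\notin\Phi$. If one of the points $u-h,u,u+h$ lies in $\Phi$, then $h$ cannot take both signs on $Z$, because the other two points lie in $D$. In that case $h$ vanishes on $Z$ and all three points lie in $\Phi$. Therefore \eqref{par} holds, and $V$ is not sufficient.
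\end{proof}

\begin{lemma}\label{count}
If $|V|<n(n-2)/6$, then $(\mathrm b_3)$ fails. If $|V|<\nu(n)$, then $(\mathrm a)$ or $(\mathrm b_3)$ fails.
\end{lemma}

\begin{proof}
Singularity at one vector amounts to at most $n-1$ linear conditions. If $|V|<n(n-2)/6$, then $(n-1)|V|<\binom n3$, and Lemma~\ref{forms} gives the first claim. If $|V|<n-1$, then $V$ does not span $H$ and (a) fails. It remains to refute $(\mathrm b_3)$ when $n\ge6$, $|V|=n-1$ and (a) holds.

We first decompose $V$, in the spirit of the decomposition of mixed dominating matrices in \cite{FMS}. We build partitions of $N$ in which each block $B$ is assigned $|B|-1$ vectors of $V$ supported in $B$. Start with the singletons. Suppose that there are $p\ge3$ blocks, and hence $p-1$ unassigned vectors. For each block $B$, (a) provides $v_B\in V\cup-V$ that is non-negative and nonzero on $N\setminus B$. This vector has negative components, all in $B$, and a positive component outside $B$. So it is, up to sign, an unassigned vector. By the pigeonhole principle, $v_B=\pm v_{B'}$ for two distinct blocks. The position of the negative components forces $v_B=-v_{B'}$, so $v_B$ is supported in $B\cup B'$. We merge these two blocks and add this vector to those assigned to them.

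We end with two blocks $B_1,B_2$, of sizes $n_1,n_2$, and one unassigned vector. Let $L$ be the span of the monomials $u_iu_ju_l$, $i<j<l$, whose indices meet both blocks. By Lemma~\ref{forms},
\[
\dim L=n_1n_2(n-2)/2\ge2n_1n_2.
\]
At a vector supported in $B_1$, the partial derivatives $\partial/\partial u_i$ of these monomials vanish for $i\in B_1$. So singularity at such a vector imposes at most $n_2$ conditions on $L$, and symmetrically for $B_2$. The total number of conditions is at most
\[
(n_1-1)n_2+(n_2-1)n_1+(n-1)=2n_1n_2-1.
\]
Hence $L\cap M_3(V)\ne0$, and $(\mathrm b_3)$ fails.
\end{proof}

The next lemma is the interpolation theorem announced in the abstract. Its proof degenerates the transfers to a triangular system of conditions and then restricts twice to a hyperplane. Restriction to a hyperplane is the classical method of Castelnuovo and Terracini; see \cite[Section 4]{BO1}.

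\begin{lemma}\label{cubic}
Let $n\ge6$ and $m=\max\{n-1,\lceil n(n-2)/6\rceil\}$. For a generic list $V$ of $m$ vectors of $H$, no nonzero cubic form is singular on $V$ and vanishes at all transfers. That is, $V$ satisfies $(\mathrm b_3)$.
\end{lemma}

\begin{proof}
\emph{Step 1: degeneration.} It is enough to find a list $V$ of $m$ vectors and a basis $p_0,\dots,p_{d-1}$ of $H$ such that the system
\begin{equation}\label{tri}
C\in M_3(V),\qquad C(p_i,p_i,p_j)=0\quad(0\le j\le i\le d-1)
\end{equation}
forces $C=0$. Indeed, by (F4) there is then $\varepsilon\ne0$ such that the system
\[
C\in M_3(V),\qquad C(p_i)=0,\qquad C(p_i,p_i,p_j)=\varepsilon^{i-j}C(p_i,p_j,p_j)\quad(j<i)
\]
also forces $C=0$. The last two groups of equations say that $C$ vanishes at all differences of the $n$ points $0,p_0,\varepsilon^{-1}p_1,\dots,\varepsilon^{-(d-1)}p_{d-1}$. A linear automorphism of $H$ maps these differences onto the transfers. The image of $V$ satisfies $(\mathrm b_3)$, and (F4) gives the lemma.

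\smallskip
\emph{Step 2: numerical data.} We choose integers $a,t\ge1$ with $a+t=m$, an integer $\delta\ge0$, and a partition $\{1,\dots,d-t-1\}=T\cup U$, where $T$ may be empty, such that
\begin{equation}\label{num}
\binom d2+a(d-2)+\delta\le md,\qquad \sum_{i\in U}i=m,\qquad |T|\ge t-1.
\end{equation}
We put $S=\{1,\dots,d-1\}\setminus T$, so that $d-1\in S$. We also choose a set $J\subset S\setminus\{d-1\}$. Two values of $d$ are treated separately:
\[
\begin{array}{c|ccccccc}
d&m&a&t&\delta&T&U&J\\ \hline
5&5&4&1&0&\{1\}&\{2,3\}&\emptyset\\
7&8&6&2&5&\{2\}&\{1,3,4\}&\{1,5\}
\end{array}
\]

For $d=6$ and $d\ge8$, we have $m=\lceil(d^2-1)/6\rceil$, and we take
\[
a=\lfloor d(d-1)/6\rfloor,\qquad t=m-a,\qquad \delta=\binom d3-a(d-2).
\]
The first condition in \eqref{num} reads $\binom{d+1}3\le md$, which holds. Checking the residues of $d$ modulo 6 gives $m\le(d^2+3)/6$ and $1\le t=\lceil(d-1)/6\rceil\le(d+4)/6$. Therefore
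\begin{equation}\label{bounds}
\begin{gathered}
\binom{d-t}2\ge\frac{(5d-4)(5d-10)}{72}\ge m,\\
\binom{d-2t+2}2\ge\frac{(d+1)(2d-1)}9>m.
\end{gathered}
\end{equation}
If $d\not\equiv2\pmod3$, then $\delta=0$ and we take $J=\emptyset$. Otherwise $d\ge8$ and $\delta=(d-2)/3$, and we take $J=\{\delta+1\}$. In this case $3\le\delta+1\le\min\{m,d-t-1\}$.

Each element of $\{1,\dots,d-t-1\}\setminus J$ is at most one more than the sum of the smaller elements. So the subset sums of this set take all integer values from zero to its total. By the first line of \eqref{bounds}, there is a set $U$ with $J\subset U\subset\{1,\dots,d-t-1\}$ and sum $m$. Since $\binom{|U|+1}2\le m$, the second line gives $|U|\le d-2t$. Thus $|T|\ge t-1$.

\smallskip
\emph{Step 3: the first hyperplane.} Fix a nonzero linear form $\ell$ on $H$, with kernel $H'$. Write $V=(v_1,\dots,v_a,w_1,\dots,w_t)$. We consider the affine space of configurations in which
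\[
\ell=1\text{ at }p_0,\ p_i\ (i\in T),\ w_1,\dots,w_t;\qquad
\ell=0\text{ at }p_i\ (i\in S),\ v_1,\dots,v_a.
\]
For $1\le i\le d-1$, put $b_i=p_i-\ell(p_i)p_0\in H'$. We claim that a generic configuration has the following two properties.
\begin{enumerate}
\item[(P1)] Let $q$ be a quadratic form on $H$ that vanishes at all $p_i$ and all $v_h$. If $q(w_h,\cdot)=0$ for all $h$, and $q(p_i,p_j)=0$ for $i\in T$ and $0\le j<i$, then $q=0$.
\item[(P2)] Let $C'$ be a cubic form on $H'$ that is singular at all $v_h$ and vanishes at all $w_h-w_{h'}$. If $C'(b_i,b_i,b_j)=0$ for $i\in S$ and $1\le j\le i$, then $C'=0$.
\end{enumerate}

Let us see why this suffices. The $p_i$ are generically a basis. If $C$ solves \eqref{tri}, its restriction to $H'$ meets the hypotheses of (P2). So $C=\ell q$ for a quadratic form $q$, and
\begin{equation}\label{prod}
3C(\xi,\xi,\eta)=\ell(\eta)q(\xi)+2\ell(\xi)q(\xi,\eta).
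\end{equation}
If $\ell(\xi)\ne0$, the equations $C(\xi)=C(\xi,\xi,\eta)=0$ give $q(\xi)=q(\xi,\eta)=0$. If $\ell(\xi)=0\ne\ell(\eta)$, the equation $C(\xi,\xi,\eta)=0$ gives $q(\xi)=0$. Using $\eta=p_0$ in the second case, we find that $q$ meets the hypotheses of (P1). Hence $C=0$.

By (F4), we only need one configuration for each property. For (P1), choose $p_0,\dots,p_{d-t-1},w_1,\dots,w_t$ to be a basis of $H$, with the prescribed values of $\ell$. The conditions on these vectors leave free only the entries $q(p_i,p_j)$ with $i\in U$ and $0\le j<i$. By \eqref{num}, they define a space of dimension $m$. Restriction to $H'$ is injective on this space, because $q(\xi)=q(\xi-\ell(\xi)w_1)$. By (F3), the remaining $m$ vectors $p_{d-t},\dots,p_{d-1},v_1,\dots,v_a$ can be chosen in $H'$ so as to force $q=0$.

\smallskip
\emph{Step 4: the second hyperplane.} We construct a configuration satisfying (P2). Choose the $p_i$ so that $b_1,\dots,b_{d-1}$ is a basis of $H'$. Take $T_0\subset T$ with $|T_0|=t-1$, and let the $w_h$ be $p_0$ and the vectors $p_0+b_i$ with $i\in T_0$. Define a linear form $\ell'$ on $H'$ by $\ell'(b_i)=0$ for $i\in J$ and $\ell'(b_i)=i$ otherwise. Its kernel $H''$ has dimension $d-2$. We take $v_1,\dots,v_a$ generic in $H''$, and we let $C'$ meet the hypotheses of (P2).

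We first show that $C'$ vanishes on $H''$. Its restriction lies in the space $W$ of cubic forms on $H''$ that are singular at $v_1,\dots,v_a$. By the Alexander--Hirschowitz theorem, $\dim W=\delta$. If $\delta=0$, there is nothing more to prove. Otherwise, for $\xi,\eta\in H''$, let $\varphi_\xi(\eta)$ be the functional $C\mapsto C(\xi,\xi,\eta)$ on $W$. For generic $\xi$, we have $\varphi_\xi(\xi)\ne0$.

Suppose that $J=\{\delta+1\}$. Then $C'(\xi,\xi,\cdot)$ vanishes on $K$, where
\[
\xi=b_{\delta+1}\in K=H''\cap\operatorname{span}(b_1,\dots,b_{\delta+1}),\qquad \dim K=\delta.
\]
The linear group of $H''$ is transitive on pairs formed by a subspace of dimension $\delta$ and a nonzero vector in it. By (F4), it is therefore enough to find, for generic $v_h$, some such pair with $\varphi_\xi(K)=W^*$. The Alexander--Hirschowitz theorem with $a+1$ vectors says that $\varphi_\xi$ maps $H''$ onto $W^*$ for generic $\xi$. Complete $\xi$ to a list of $\delta$ vectors whose images form a basis, and let $K$ be their span.

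Suppose that $d=7$. Then $C'(\xi')=0$ and $C'(\xi,\xi,\cdot)$ vanishes on $K$, where $\xi'=b_1$ and $\xi=b_5$ are independent vectors of the four-dimensional space $K=H''\cap\operatorname{span}(b_1,\dots,b_5)$. The linear group is again transitive on such triples, so we may choose the triple freely. By the exceptional case of the theorem, for generic $\xi$ the functionals $\varphi_\xi(\eta)$ have a one-dimensional common kernel $\RR C_0$, and $\varphi_\xi$ has rank 4. Choose $\xi'$ such that $C_0(\xi')\ne0$ and $\varphi_\xi(\xi')$ is not a multiple of $\varphi_\xi(\xi)$. Complete $\xi,\xi'$ to four vectors with independent images, and let $K$ be their span. The conditions on $K$ leave only $\RR C_0$, and vanishing at $\xi'$ leaves only zero.

In all cases, then, $C'=\ell'q$ for a quadratic form $q$ on $H'$. The analogue of \eqref{prod} gives $q(v_h)=0$ for all $h$, together with the following conditions:
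\begin{itemize}
\item $q(b_i,b_j)=0$ for $i\in S\setminus J$ and $1\le j\le i$;
\item $q(b_i,b_j)=0$ for $i,j\in T_0$, because $C'$ vanishes at $b_i$ and at $b_i-b_j$ ($i\neq j$), while $\ell'$ does not;
\item $q(b_i)=0$ for $i=\max J$ if $J\ne\emptyset$, because $C'(b_i,b_i,b_2)=0$ and $\ell'(b_2)\ne0$.
\end{itemize}
Consider the lower triangle of the matrix of $q$, diagonal included. These three conditions leave $\sum_{i\in T}i-\binom t2$ free entries in the rows indexed by $T$, and $\delta$ in the rows indexed by $J$. By \eqref{num}, the total is
\[
\binom{d-t}2-m-\binom t2+\delta=\binom d2-md+a(d-1)+\delta\le a.
\]
The conditions include $q(b_{d-1},\cdot)=0$, and $b_{d-1}\notin H''$. So restriction to $H''$ is injective on the space that they define. By (F3) and (F4), vanishing at the generic vectors $v_1,\dots,v_a$ of $H''$ forces $q=0$. This proves (P2).
\end{proof}

\begin{lemma}\label{higher}
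Let $n\ge6$, $\pi\in\Pi$ and $r\ge4$. A generic list $V$ of $\nu(n)$ vectors of $H$ satisfies $(\mathrm b_r)$. If $n\ge14$, it satisfies $M_4(V)=0$.
\end{lemma}

\begin{proof}
Put $m=\nu(n)$ and $H_0=\{u\in H:u_n=0\}$, a space of dimension $d-1$. We first find a list $V'$ of $m-1$ vectors of $H_0$ with
\begin{equation}\label{small}
\dim M_4(V')\le d-1,\qquad M_5(V')=0.
\end{equation}
To do so, we split $H_0=E_1\oplus E_2$, take generic lists in the two summands and apply (F2).

If $d\ge9$, take $\dim E_1=2$ with 3 vectors, and $\dim E_2=d-3$ with $\lceil(d-1)(d-2)/6\rceil$ vectors. Then $M_2=0$ on $E_1$, and $M_3=0$ on $E_2$ by the Alexander--Hirschowitz theorem. So $M_4=0$ on $H_0$. We have used at most $m-1$ vectors, because
\begin{equation}\label{gap}
\frac{d^2-1}6-\frac{(d-1)(d-2)}6=\frac{d-1}2\ge4,
\end{equation}
and any remaining vectors can be chosen arbitrarily.

If $d=5,6,7,8$, then $m-1=5,6,7,10$ respectively. Take $\dim E_2=4$ with 5 vectors, and $\dim E_1=0,1,2,3$ with $0,1,2,5$ vectors. Then $M_3=0$ on both summands. The dimension of $M_2$ is 5 on $E_2$ and $0,0,1,1$ on $E_1$. So $\dim M_4(V')=0,0,5,5$ and $M_5(V')=0$. This proves \eqref{small}.

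By (F3) and (F4), some basis of $H_0$ is such that no nonzero element of $M_4(V')$ vanishes on it. We move this basis by a linear automorphism and apply (F4) again. A generic list $V'$ of $m-1$ vectors thus has the first of the following properties.
\begin{enumerate}
\item[(i)] For $j\ge4$, no nonzero element of $M_j(V')$ vanishes at all the vectors $\one{i}-\one{n-1}$ with $i\le n-2$.
\item[(ii)] No nonzero element of $M_3(V')$ vanishes at all the transfers in $H_0$.
\end{enumerate}
Property (ii) is generic too. For $n=6$, we have $M_3(V')=0$. For $n\ge7$, Lemma~\ref{cubic} applies to $n-1$ categories, since $m-1\ge\max\{n-2,\lceil(n-1)(n-3)/6\rceil\}$. Fix $V'$ with both properties.

Let $\tau=\one{n}-\one{n-1}$, and let $\mu:H\to H_0$ be the projection along $\tau$, which merges the last two categories. The linear form $\ell(u)=\sum_i iu_i$ vanishes at no transfer, and $\ell(\tau)=1$. Let $V$ consist of $\tau$ and the vectors $v-\ell(v)\tau$ with $v\in V'$. By (F2) for $H=\ker\ell\oplus\RR\tau$, each $P\in M_r(V)$ can be written as
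\[
P(u)=A(\mu u)+\ell(u)B(\mu u),\qquad A\in M_r(V'),\quad B\in M_{r-1}(V').
\]
Suppose that $P=cQ$ at all transfers. Then $c=0$, since $\tau\in V$. For $i\le n-2$, the transfers $\one{i}-\one{n-1}$ and $\one{i}-\one{n}$ have the same image under $\mu$ and different values of $\ell$. So $A$ vanishes at this image, and $A=0$ by (i). Now $B$ vanishes at all transfers in $H_0$, and $B=0$ by (i) or (ii). Thus $V$ satisfies $(\mathrm b_r)$. By (F4), with unknowns $(P,c)$, so does a generic list.

Finally, let $n\ge14$. Split $H$ into a summand of dimension 3 with 6 generic vectors and a summand of dimension $d-3$ with $\lceil(d-1)(d-2)/6\rceil$ generic vectors. As above, $M_4=0$. The difference in \eqref{gap} is now at least 6, so at most $m$ vectors are used. By (F4), $M_4(V)=0$ generically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{graph}]
Condition (a) says that every non-empty proper subset of $N$ is joined to its complement by an edge. So it says that $G$ is connected.

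Let $C=\sum c_{\{i,j,l\}}u_iu_ju_l$ be as in Lemma~\ref{forms}. At $\one{j}-\one{l}$, the partial derivative $\partial C/\partial u_i$ is zero for $i\in\{j,l\}$ and $-c_{\{i,j,l\}}$ otherwise. Singularity on $H$ means that these $n$ numbers are equal, that is, $c_{\{i,j,l\}}=0$ for all $i\notin\{j,l\}$. Hence $(\mathrm b_3)$ holds iff every set of three vertices contains an edge.

Assume both conditions. By Lemma~\ref{crit} and (F1), sufficiency will follow from $M_4(V_G)=0$. If $G$ has diameter at most 2, every transfer lies in the span of two vectors of $V_G$. Then every element of $M_3(V_G)$ vanishes at all transfers, so $M_3(V_G)=0$ and $M_4(V_G)=0$.

Otherwise, take vertices $j,l$ at distance at least 3. Every other vertex is adjacent to exactly one of them. Let $B$ consist of $j$ and its neighbours. No vertex of $B$ is adjacent to $l$, so $B$ is a clique. Likewise, $N\setminus B$ is a clique. Let $\rho\in V_G$ correspond to an edge between the two. Then $H$ is the direct sum of the vectors supported in $B$, the vectors supported in $N\setminus B$, and $\RR\rho$. On each summand $M_2=0$, as in Lemma~\ref{forms}. So $M_4(V_G)=0$ by (F2).

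It remains to count edges. The complement of $G$ is triangle-free. By the theorem of Mantel and Tur\'an \cite{T}, it has at most $\lfloor n^2/4\rfloor$ edges, with equality only for a balanced complete bipartite graph. In that case $G$ is disconnected. So $G$ has at least
\[
\binom n2-\lfloor n^2/4\rfloor+1=\lfloor(n-1)^2/4\rfloor+1
\]
edges. Two cliques of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, joined by one edge, attain this number.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The lower bound follows from Lemmas~\ref{crit} and~\ref{count}. We show that it is attained.

\smallskip
\emph{Case $n=3$ or $n=4$.} Apply Theorem~\ref{graph} to a path.

\smallskip
\emph{Case $n=5$.} Take the basis
\[
V=(\one{1}-\one{2},\ \one{2}-\one{3},\ \one{4}-\one{5},\ v),\qquad v=(1,0,1,-2,0).
\]
If $Z$ splits $\{1,2,3\}$ or $\{4,5\}$, one of the three transfers verifies (a), up to sign. Otherwise $\pm v$ does. By the previous proof, a cubic form that vanishes at all transfers and is singular at the first three vectors is $u_1u_3(\alpha u_4+\beta u_5)$. Its value at $v$ is $-2\alpha$, and its derivative at $v$ along $\one{5}-\one{2}$ is $\beta$. This gives $(\mathrm b_3)$.

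In $(\mathrm b_4)$, we have $c=0$, and $M_4(V)$ is spanned by the product of the four coordinates in the basis $V$. This product does not vanish at $\one{1}-\one{5}$, whose coordinates are $(\frac12,\frac12,1,\frac12)$. So $(\mathrm b_4)$ holds. Higher degrees are covered by (F1).

\smallskip
\emph{Case $n\ge6$.} Here $\nu(n)\ge n$. Consider the lists of $\nu(n)$ nonzero vectors of $H$ in which, for each $i\le n$, the $i$th vector is positive on $N\setminus\{i\}$. They form a non-empty open set. Each satisfies (a), by the $i$th vector for any $i\notin Z$. By Lemmas~\ref{cubic} and~\ref{higher} and (F4), some rational list in this set satisfies $(\mathrm b_3),\dots,(\mathrm b_d)$. It spans $H$, so it satisfies $(\mathrm b_r)$ for $r>d$ by (F1). By Lemma~\ref{crit}, it is sufficient for $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Lemma~\ref{count} gives a nonzero $P\in M_3(V)$ that vanishes at all transfers. Take $C=\varepsilon P$ as in \eqref{ex1}; neither $P$ nor $\varepsilon$ depends on $\pi$. Positivity, strict convexity, Homogeneity and Deviations Balancedness along $V$ were checked in Lemma~\ref{crit}. Inverse Effects holds because $f$ equals $\chi^2_\omega$ at all the samples that this axiom involves.

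Given $\pi$, choose a small rational $u$ with $C(u)>0$. Then $F=Q+C$ satisfies $F(u)>F(-u)$. For a rational $\lambda>1$ close to 1, we get $F(u)>F(-\lambda u)$, whereas $Q(u)<Q(-\lambda u)$. With a common denominator $k$, the samples $k(\pi+u)$ and $k(\pi-\lambda u)$ are as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{variable}]
(1) Let each $V_\pi$ be a sufficient set of cardinality $\nu(n)$. Then $f(\cdot,\pi)=\gamma_\pi\chi^2_\omega(\cdot,\pi)$. As in \cite{BMP}, Inverse Effects with a common denominator $k$ of $\pi$ and $\pi'$ gives $\gamma_\pi=\gamma_{\pi'}$. If $n\ge14$, Lemma~\ref{higher} lets us choose the list in the proof of Theorem~\ref{main} so that it satisfies (a), $(\mathrm b_3)$ and $M_4(V)=0$. These conditions do not involve $\pi$, and they imply sufficiency.

(2) By Lemma~\ref{count}, $V_\pi$ violates (a) or $(\mathrm b_3)$. Define $f(\cdot,\pi)$ by \eqref{ex2} or by \eqref{ex1} with $r=3$, accordingly, and put $f=\chi^2_\omega$ at all other reference distributions. Neither construction changes the values at the samples $k\pi+\rho$, so Inverse Effects holds. The other two axioms hold by the proof of Lemma~\ref{crit}, and $f$ is not a multiple of $\chi^2_\omega$.
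\end{proof}

\begin{thebibliography}{10}

\bibitem{AH} J.~Alexander and A.~Hirschowitz, Polynomial interpolation in several variables, \emph{J. Algebraic Geom.} 4 (1995), 201--222.

\bibitem{BMP} D.~Bouyssou, T.~Marchant and M.~Pirlot, Axiomatic characterization of the $\chi^2$ dissimilarity measure, \emph{Aequationes Math.} (2022), doi:10.1007/s00010-021-00863-1.

\bibitem{BO1} M.~C.~Brambilla and G.~Ottaviani, On the Alexander--Hirschowitz theorem, \emph{J. Pure Appl. Algebra} 212 (2008), 1229--1251; arXiv:math/0701409.

\bibitem{BO2} M.~C.~Brambilla and G.~Ottaviani, On partial polynomial interpolation, \emph{Linear Algebra Appl.} 435 (2011), 1415--1445; arXiv:0705.4448.

\bibitem{DD} M.~D'Agostino and V.~Dardanoni, What's so special about Euclidean distance?, \emph{Soc. Choice Welf.} 33 (2009), 211--233.

\bibitem{FMS} K.~G.~Fischer, W.~Morris and J.~Shapiro, Affine semigroup rings that are complete intersections, \emph{Proc. Amer. Math. Soc.} 125 (1997), 3137--3145.

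\bibitem{G} F.~Galuppi, Collisions of fat points and applications to interpolation theory, arXiv:1803.02746.

\bibitem{GM} F.~Galuppi and M.~Mella, Identifiability of homogeneous polynomials and Cremona transformations, arXiv:1606.06895.

\bibitem{KMR} H.~Kaufman, A.~M.~Mathai and P.~N.~Rathie, A mathematical foundation for Pearson's $\chi^2$ goodness-of-fit statistic, \emph{Sankhy\=a Ser. A} 34 (1972).

\bibitem{T} P.~Tur\'an, On an extremal problem in graph theory (in Hungarian), \emph{Mat. Fiz. Lapok} 48 (1941), 436--452.

\end{thebibliography}

\end{document}
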